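# Tight bounds on pure dynamic programming for a discrete metric labeling problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each vertex of an edge-weighted graph with $n$ vertices must receive a color from its own list, a subset of $p$ colors, so that the edges with differently colored ends have minimum weight. Nicosia and Pacifici solved this problem by dynamic programming on trees, cycles, cacti and graphs of treewidth $k$. We determine how far these four algorithms can be improved by *pure* dynamic programs, which only add and take minima. For $p\ge3$ and $n$ large enough, the optimal worst-case number of operations is $\Theta(np/\log p)$ on trees, $\Theta(np)$ on cycles, $\Theta(np^2/\log p)$ on cacti, and $\Theta(np^{k+1}/\log p)$ for each fixed treewidth $k\ge2$. Within this model the lower bounds are unconditional, even for programs tailored to one graph and one choice of lists.

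## 1 Introduction

Suppose that each operation of a production process can run only on certain machines, and that a cost is paid whenever two related operations are placed on different machines. Nicosia and Pacifici [16] model this as the *Discrete Metric Labeling Problem* (DMLP).

An *instance* $I$ consists of a graph $G=(V,E)$ and nonempty lists $C_v\subseteq C=\{1,\dots,p\}$. A coloring $\phi$ is feasible if $\phi(v)\in C_v$ for all $v$, and its *cut* is the set of edges whose ends have different colors. For weights $w:E\to\mathbb Z_{\ge0}$, we ask for the least weight $z_I(w)$ of the cut of a feasible coloring. The problem generalizes Multiway Cut [5] and is a case of uniform Metric Labeling [11].

The algorithms of [16] for special graphs are pure dynamic programs: once the instance is fixed, they apply a fixed sequence of minima and additions to the weights. We model such programs by $(\min,+)$ *circuits* [9, 10]. The inputs are the weights and real constants, and each gate returns the minimum or the sum of two earlier values. Let $\operatorname{size}(I)$ be the least number of gates in a circuit that outputs $z_I(w)$ for all $w$. The circuit may depend arbitrarily on the graph and the lists, and the time needed to construct it is not counted.

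**Theorem 1.1** *There is an absolute constant $c$ such that, for all $p\ge3$ and $k\ge2$, the maximum of $\operatorname{size}(I)$ over instances with $p$ colors and at most $n$ vertices is as follows. All implied constants are absolute.*

| Graphs | Bound in [16] | Maximum of $\operatorname{size}(I)$ | Range |
|---|---|---|---|
| trees | $O(np)$ | $\Theta(np/\log p)$ | $n\ge c\log p$ |
| cycles | $O(np^2)$ | $\Theta(np)$ | $n\ge cp^2$ |
| cacti | $O(np^2)$ | $\Theta(np^2/\log p)$ | $n\ge cp\log p$ |
| treewidth $\le k$ | $O(nkp^{k+1})$ | $\Omega(np^{k+1}/\log p)$ and $O(np^{k+1}\min\{1,k^2/\log p\})$ | $n\ge ck^2\log p$ |

The last row is tight whenever $k$ or $p$ is bounded. On trees, the discrete metric lets one replace the generic factor $p^2$ by $p$. The theorem shows that a pure dynamic program can make no such saving in the exponent at any treewidth $k\ge2$. It also separates cycles from cacti.

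The closest earlier lower bound is due to Komarath, Pandey and Rahul [13]. They show that the homomorphism polynomial from a fixed graph of treewidth $k$ to $K_p$ has monotone complexity $\Theta(p^{k+1})$. Their proof uses $p^2$ independent variables per edge. DMLP has one variable per edge, and on a fixed graph it needs only $O(p)$ gates, since one can try all edge sets. For weighted independent set, Korhonen [14] proves $2^{\Omega(k)}$ on graphs of bounded degree and treewidth $k$, and Kluk and Nederlof [12] prove $\Omega(2^k)$ on certain graphs of pathwidth $k$.

For general algorithms and a fixed color set, Esmer *et al.* [6] and Greilhuber *et al.* [8] find the best base of the exponential in $k$, assuming variants of the Strong Exponential Time Hypothesis. Such bounds do not distinguish $p^k$ from $p^{k+1}$, or determine the dependence on $n$. We know of no earlier bound for DMLP that does either. Our bounds, on the other hand, concern only pure dynamic programs. This restriction can matter: the $(\min,+)$ matrix product needs cubic circuits [9] but has a truly subcubic algorithm [1].

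Section 2 proves the upper bounds. Section 3, the main part of the paper, proves the lower bounds, and Section 4 lists some open questions.

## 2 Smaller dynamic programs

Logarithms are to base 2. Call $R\subseteq E$ *separating* if, in each component of $G-R$, the lists have a common color. These are exactly the sets that contain a cut, so $z_I(w)$ is the least weight of a separating set. Table entries for forbidden colors equal $+\infty$ and are left out of the circuits. The logarithmic savings come from tabulating small subproblems, as in the Four Russians method [2].

### 2.1 DMLP on trees

Put $t=2+\lfloor(\log p)/6\rfloor$. A *piece* $Q$ is a graph with two terminals, at most $2t$ inner vertices, and at most $2t+1$ edges. Let $z_Q(i,j)$ be its optimum when the terminals have colors $i$ and $j$.

**Lemma 2.1** *Given values $F(j)$, $j\in C$, all the values $\min_j\{z_Q(i,j)+F(j)\}$, $i\in C$, can be computed with $O(p)$ gates.*

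*Proof.* The *type* $\tau(i)$ of a color is the set of inner vertices whose lists contain it. Consider the sets $R\subseteq E(Q)$ for which every component of $Q-R$ without a terminal has a common color.

Let $a(\tau)$ be the least weight of such a set for which all inner vertices still connected to a terminal lie in $\tau$. Let $b(\tau,\tau')$ be the least weight of such a set that disconnects the terminals and leaves them connected only to inner vertices of $\tau$ and $\tau'$, respectively. Enumeration gives all these values with $O(4^t\cdot4^t\cdot2^{2t+1})=O(p)$ gates.

We have $z_Q(i,j)=b(\tau(i),\tau(j))$ for $i\ne j$, and $z_Q(i,i)=a(\tau(i))\le b(\tau(i),\tau(i))$. The required value is therefore
$$\min\Big\{a(\tau(i))+F(i),\ \min_{\tau'}\big[b(\tau(i),\tau')+\min_{j:\tau(j)=\tau'}F(j)\big]\Big\}.$$
The second term is computed once per type. □

We divide a rooted tree into pieces by a standard clustering (compare [7]). Working upwards, mark a vertex if more than $t$ vertices, itself included, can be reached downwards from it without entering a marked vertex. Then mark the root and all lowest common ancestors of marked vertices. There are $O(1+n/t)$ marks. Each unmarked component has at most $t$ vertices, a marked parent, and at most one marked child.

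A component with a marked child forms a piece together with its incident edges. An edge between two marked vertices is also a piece. Group the remaining components below each marked vertex into groups of at most $2t$ vertices, all but one having at least $t$. Each group is a piece with an isolated dummy as its second terminal.

Applying Lemma 2.1 bottom-up, and adding the resulting vectors at the marked vertices, takes $O(p+np/\log p)$ gates.

### 2.2 DMLP on cycles

We open the cycle and solve interval problems, as is done for weighted circle covers in [3]. Let the vertices be $v_0,\dots,v_n=v_0$, and let $w_j$ be the weight of $v_{j-1}v_j$. For each $i\in C_{v_0}$, regard $v_0$ and $v_n$ as distinct vertices with list $\{i\}$. Let $a_j$ be the least $h$ such that $v_h,\dots,v_{j-1}$ have a common color. Set $w_{n+1}=0$ and
$$D(0)=0,\qquad D(j)=w_j+\min_{a_j\le h<j}D(h).$$
Here $h$ represents the previous removed edge, and $D(n+1)$ is the optimum for color $i$.

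Since $a_j$ is nondecreasing, the usual sliding-window method applies. Keep a breakpoint $b$, initially 0, the suffix minima of $D(a_j),\dots,D(b-1)$, and the running minimum of $D(b),\dots,D(j-1)$. When $a_j\ge b$, set $b=j$ and recompute the suffix minima. The recomputed ranges are disjoint, so each color costs $O(n)$ gates, for a total of $O(np)$.

### 2.3 DMLP on cacti

Root the cactus, and call the vertex of a block nearest to the root its *top*. Let $G_v$ consist of $v$ and everything hanging below it. Let $F_v(i)$ be the optimum on $G_v$ when $v$ has color $i$. The vector $F_v$ is a sum of contributions from the blocks with top $v$, which we compute bottom-up.

For a block with $\ell\le t$ vertices, try every set of removed edges, and choose the best color for each component that avoids the top. This takes $O(2^t\ell p)$ gates, or $O(np^{7/6})$ over all such blocks.

The other blocks are *long cycles*, and there are at most $n/t$ of them. Split the top of a long cycle into two terminals and walk from one to the other. Declare a new terminal as soon as the graphs $G_v$ met since the previous terminal have more than $t$ vertices in total. Call the union of these graphs a *stretch*.

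Between consecutive terminals lies a cactus with at most $t$ inner vertices and at most $3(t+1)/2$ edges, which is a piece. For each color of the top, sweep along the pieces with Lemma 2.1, adding $F_v$ at each new terminal $v$. This costs $O(p^2)$ gates per piece.

Stretches that contain no long cycle are pairwise disjoint, so there are at most $n/t$ of them. Any other stretch is determined by a topmost long cycle inside it, so there are at most $n/t$ of those as well. The total is $O(np^2/\log p)$ gates.

### 2.4 DMLP on graphs with bounded treewidth

Take a perfect elimination ordering of a chordal supergraph of $G$ with clique number at most $k+1$. Let $K(v)$ be the set of later neighbors of $v$, and make the first of them, if there is one, the parent of $v$. A child $u$ of $v$ satisfies $v\in K(u)\subseteq K(v)\cup\{v\}$. We say that $v$ *owns* the edges of $G$ from $v$ to $K(v)$. For a coloring $x$ of $K(v)$, the recursion of [16] can be written as
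$$A_v(x)=\min_{x_v\in C_v}\Big\{\sum_{\substack{uv\text{ owned by }v\\x_u\ne x_v}}w_{uv}+\sum_{u\text{ child of }v}A_u(x_{K(u)})\Big\}.$$
Computing the at most $2^k$ possible first sums in advance gives $O(np^{k+1})$ gates. This proves the stated bound when $\log p<2k$.

Otherwise put $s=\lfloor(\log p)/(2k)\rfloor$. A vertex is *big* if its subtree has more than $s$ vertices, and *small* otherwise. It is *expensive* if it has at least two big children, or if the subtrees of its small children have at least $s$ vertices in total. There are at most $n/s$ vertices of each of these two kinds.

At an expensive vertex, first accumulate the tables of the children into at most $k+1$ tables, each on at most $k$ vertices. This takes $O(p^k)$ gates per child. The recursion then costs $O(kp^{k+1})$.

If $v$ is not expensive, then $v$ and the subtrees of its small children own a set $Q$ of at most $ks$ edges. For each of the at most $\sqrt p$ sets $R\subseteq Q$, pay $w(R)$ and require the edges of $Q\setminus R$ to be uncut. Given $x$, the colors then possible for $v$ form the empty set, a singleton, or a set $L_R$ that does not depend on $x$. For the last case, minimize the table of the big child, if there is one, over $x_v\in L_R$ in advance. Each $R$ thus costs $O(p^k)$ gates.

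The total is $O(np^{k+1/2}+(n/s)kp^{k+1})=O(k^2np^{k+1}/\log p)$.

## 3 Lower bounds for DMLP

We follow the counting scheme of Jerrum and Snir [9]: we choose a random solution and bound the probability that a given gate takes part in deriving it. We begin with some standard facts [9, 10].

All constants in a circuit may be replaced by 0, because $z_I(w)=\lim_{\lambda\to\infty}z_I(\lambda w)/\lambda$. Each node $g$ then *produces* a set $X(g)\subseteq\mathbb Z_{\ge0}^E$. An input produces its unit vector or the zero vector, a minimum gate takes the union, and an addition gate takes all pairwise sums. The value of $g$ is $\min_{b\in X(g)}\langle b,w\rangle$. Let $X$ be the set produced at the output, and identify edge sets with their incidence vectors.

**Lemma 3.1** *In a circuit computing $z_I$, every vector of $X$ has separating support, and every minimal separating set belongs to $X$.*

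*Proof.* For $b\in X$, give weight 0 to its support and 1 to all other edges. Then $z_I=0$, which proves the first claim. For a minimal separating set $Y$, give weight 1 to its edges and $|Y|+1$ to the others. Some $b\in X$ has value $|Y|$. Its support is separating and contained in $Y$, so $b=Y$. □

For an edge set $Y\in X$, fix a derivation, following one input at each minimum gate and both inputs at each addition gate. Discard the branches that derive zero and suppress nodes with one child. The result is a rooted binary *parse tree* $T(Y)$. Its leaves are the edges of $Y$, and each inner node is a copy of an addition gate, which $Y$ is said to *use*.

An inner node splits $Y$ into three *parts*: $Y^1$ and $Y^2$ below its two children, and the remainder $Y^3$. If its gate has inputs $g_1,g_2$, then
$$X(g_1)+X(g_2)+Y^3\subseteq X.\tag{1}$$
In particular, if two sets use the same gate, any mixture of their corresponding parts is produced.

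Some of our instances will be disconnected. Joining their components by bridges cannot decrease $\operatorname{size}(I)$, since the new weights can be set to 0.

### 3.1 Reading colors from the cut

A cut does not name the colors of the vertices. We therefore add edges that spell them out in an error-correcting code. Codes have been used in monotone lower bounds before, for example in [4].

Let $m\ge3$ be the least odd integer with $m\ge\log p$, and let $\Sigma$ be an alphabet of 256 symbols. Choose words $\kappa(i)\in\Sigma^m$, $i\in C$, any two of which agree in fewer than $m/4$ coordinates. The greedy choice succeeds, since each word excludes at most $2^m256^{3m/4}=2^{-m}|\Sigma|^m$ words. We start with two distinct constant words, so that every set
$$S_{\ell\sigma}=\{i\in C:\kappa(i)_\ell=\sigma\}$$
is a proper subset of $C$.

Let $U\subseteq V$ be covered by a family of *items*, each consisting of one or two vertices. Each item $e$ has $m$ *slots*. Slot $(e,\ell)$ is a set of edges, called *probes*, with one probe for each element of $\Sigma^e$. All slots are disjoint. A coloring $\phi$ of $U$ selects the probe $(\kappa(\phi(u))_\ell)_{u\in e}$ in each slot. Let $Y(\phi)$ be the set of selected probes.

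We say that $I$ *displays* $\Phi\subseteq C^U$ if, for some positive integer weights, the intersections of the minimum cuts with the set of probes are exactly the sets $Y(\phi)$, $\phi\in\Phi$.

**Lemma 3.2** *If $I$ displays $\Phi$, some circuit with at most $\operatorname{size}(I)$ gates produces exactly $\{Y(\phi):\phi\in\Phi\}$. In its parse trees, the division of the slots into three parts at a node depends only on the gate. In particular, a gate occurs at most once in a parse tree.*

*Proof.* Evaluate an optimal circuit at the given weights. At each minimum gate with unequal inputs, discard the larger input. By induction, each node now produces exactly the lightest of its former vectors. By Lemma 3.1, the output produces exactly the minimum cuts. Now replace all inputs other than the probes by 0.

Every output vector has exactly one probe in each slot. By (1), every vector of $X(g_1)$ therefore occupies the same slots as $Y^1$, and similarly for $g_2$. □

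We work with this circuit and write $T(\phi)$ for $T(Y(\phi))$. At a gate used by some $\phi$, the *label* of an item is the part that holds more than half of its slots, or $*$ if there is no such part. A part *sees* a vertex $u$ if it holds at least $m/4$ slots of one item containing $u$. Every vertex is seen by some part. The vertices of an item labeled $*$ are seen by at least two parts.

**Lemma 3.3**

*(a) Suppose that $\phi,\phi'\in\Phi$ use a gate at which $u$ and $u'$ are seen by different parts. Then some $\phi''\in\Phi$ has $\phi''(u)=\phi(u)$ and $\phi''(u')=\phi'(u')$. In particular, if $u=u'$, then $\phi(u)=\phi'(u)$.*

*(b) In $T(\phi)$, each item $e$ has label $*$ at exactly one inner node $\nu_e$. At every other inner node, its label is the part in the direction of $\nu_e$.*

*Proof.* (a) Take the part that sees $u'$ from $Y(\phi')$ and the other two parts from $Y(\phi)$. By (1), the mixture is $Y(\phi'')$ for some $\phi''\in\Phi$. The words of $\phi''(u)$ and $\phi(u)$ agree in at least $m/4$ coordinates, so these colors are equal. The same argument applies to $u'$.

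(b) The nodes that have a majority of the slots of $e$ below them form a path starting at the root. Its last node is $\nu_e$, which is an inner node because $m\ge3$. At earlier nodes of the path, the majority lies below the next node. At nodes off the path, it lies in part 3. □

Our basic gadget is a *penalty* of weight $\omega$ at a vertex $v$ for a set $S\subsetneq C$. It is a new leaf with list $C\setminus S$, joined to $v$ by an edge of weight $\omega$. When the leaf is colored optimally, this edge is cut exactly when $\phi(v)\in S$.

To realize an item $\{u\}$, attach to $u$ a unit penalty for every $S_{\ell\sigma}$, and take these edges as the probes. This adds $O(\log p)$ vertices and costs $m$, whatever the color of $u$.

### 3.2 Lower bound for trees

View the items as the edges and loops of a graph $H$ on $U$. Let $\operatorname{tab}(H)$ be the minimum, over all tree decompositions of $H$, of the sum of $p^{|B|}$ over the nonempty bags $B$. It is at least the sum of the values of $\operatorname{tab}$ on the components of $H$, because $p^{a+b}\ge p^a+p^b$ for $a,b\ge1$. The idea of reading a tree decomposition from a parse tree is taken from [13].

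**Lemma 3.4** *If $I$ displays $C^U$, then $\operatorname{size}(I)\ge\operatorname{tab}(H)$.*

*Proof.* For a used gate $g$, put $u$ in $B_g$ unless all items containing $u$ have one and the same label in $\{1,2,3\}$. Each $u\in B_g$ is seen by two parts. By Lemma 3.3(a), a uniformly random $\phi\in C^U$ uses $g$ with probability at most $p^{-|B_g|}$.

By Lemma 3.3(b), the inner nodes of $T(\phi)$ whose sets $B_g$ contain $u$ form the smallest subtree containing all $\nu_e$ with $u\in e$. These sets are therefore the bags of a tree decomposition of $H$. Hence
$$\operatorname{size}(I)\ge\sum_g\Pr[\phi\text{ uses }g]\,p^{|B_g|}=\mathbb E\sum_{g\text{ in }T(\phi)}p^{|B_g|}\ge\operatorname{tab}(H).\qquad\square$$

Take $r=\Theta(n/\log p)$ isolated vertices with list $C$, and realize each as an item. The resulting forest displays $C^U$, and $\operatorname{tab}(H)\ge rp$. This gives $\Omega(np/\log p)$ for trees.

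### 3.3 Lower bound for cycles

A cycle has no room for penalties, so here we apply (1) to the original circuit. Put $q=p-1$. Take a cycle whose length $N$ is divisible by $p$, and let vertex $j$ forbid only the color congruent to $j$ modulo $p$. Number the edges cyclically by $\mathbb Z_N$. An edge set is separating exactly when it meets every *window* $W_j=\{j-q+1,\dots,j\}$.

By symmetry the optimum depends on all $N$ weights, so $N-1$ gates are necessary. This settles $p\le6$. From now on let $q\ge6$, $N=rp(2q-1)$ with $r\ge32$, and $L=2rp$.

**A random solution.** Choose $\xi(0),\dots,\xi(2r-1)$ independently and uniformly from $[0,q/2]$. Extend $\xi$ to a function of period $2r$ by linear interpolation, and put
$$e_i=\lfloor i(q-\tfrac12)+\xi(i/p)\rfloor .$$
Then $e_{i+L}=e_i+N$ and $e_{i+1}-e_i\in\{q-1,q\}$. Thus $Y=\{e_i\bmod N\}$ is a separating set of $L$ edges. If $e_i<j<e_{i+1}$, then $W_j$ meets $Y$ only in $e_i$. Hence $Y$ is minimal, and $Y\in X$. Since $q\ge6$, the integers $j_i=\lfloor i(q-\frac12)+3q/4\rfloor$ satisfy $e_i<j_i<e_{i+1}$ in every outcome.

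**What a gate determines.** Let $g$ be an addition gate with inputs $g_1,g_2$. Give a window the number 1 if all vectors of $X(g_1)$ meet it. Otherwise give it 2 if all vectors of $X(g_2)$ meet it, and 3 if not. If $Y$ uses $g$, every window numbered $h$ is met by $Y^h$. For $h=3$ this follows from (1) and Lemma 3.1.

Consequently, for $e_i<j<e_{i+1}$, the number of $W_j$ is the part containing $e_i$. Taking $j=j_i$ shows that the division of the indices $\mathbb Z_L$ into three parts depends only on $g$. In particular, $g$ occurs at most once in $T(Y)$. Let $s_1\le s_2\le s_3$ be the sizes of the parts.

Call $i$ a *change point* of $g$ if $i-1$ and $i$ lie in different parts. Suppose that two outcomes using $g$ had $e'_i\ge e_i+2$ at a change point. Then $j=e_i+1$ would satisfy both $e_i<j<e_{i+1}$ and $e'_{i-1}<j<e'_i$, so $W_j$ would have two numbers. Therefore, at each change point, $g$ confines $\xi(i/p)$ to an interval of length 2.

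**Lemma 3.5** *If $s_2\ge8p$, then $\Pr[Y\text{ uses }g]\cdot\min\{s_1,p\}=O(p^{-2})$.*

*Proof.* All distances are cyclic. A value $\xi(y)$ is a convex combination of two of the independent variables, with one coefficient at least $1/2$. It thus lies in a given interval of length 2 with probability at most $8/q$. It is independent of the collection of values at distance at least 2 from $y$.

If $y,y'$ are at distance at least $\delta\in(0,1]$, the two-row coefficient matrix of $\xi(y),\xi(y')$ has a $2\times2$ minor of absolute value at least $\delta/6$. There are three cases.

- If they lie in one interpolation interval, the determinant is $\pm|y-y'|$.
- If $y=j-\alpha$ and $y'=j+\beta$ lie in adjacent intervals, the rows are $(\alpha,1-\alpha,0)$ and $(0,1-\beta,\beta)$. The three minors sum to $\alpha+\beta-\alpha\beta\ge\delta/2$.
- Otherwise the rows have disjoint supports, and some minor is at least $1/4$.

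Conditioning on the variables outside this minor, we see that both values lie in given intervals of length 2 with probability at most $96/(q^2\delta)$.

Take a change point $i_1$. There is another, $i_2$, at distance at least $4p$. Otherwise all but $8p-1$ indices would lie in one part, contrary to $s_2\ge8p$. These two points give probability $O(p^{-2})$, which suffices if $s_1\le3$.

If $s_1\ge4$, put $d=\lfloor\min\{s_1,p\}/4\rfloor$. The indices at distance at least $d$ from both $i_1$ and $i_2$ form two arcs, which omit only $4d-2<s_1$ indices. The arcs therefore meet all three parts, and one of them contains a change point $i_3$. One of $i_1,i_2$, say $i_1$, is at distance at least $2p$ from $i_3$. Then $\xi(i_1/p)$ is independent of the other two values. Taking $\delta=d/p$ bounds the probability by $(8/q)\cdot96p/(q^2d)=O(1/(p^2d))$. □

**Lemma 3.6** *In $T(Y)$, the sum $M$ of $\min\{s_1,p\}$ over the nodes with $s_2\ge8p$ is at least $L/32$.*

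*Proof.* Suppress the root, so that all inner nodes have degree 3. The edges with at least $8p$ leaves on each side form a subtree $S$. It is nonempty, because some edge has at least $L/3$ leaves on each side. Each branch hanging off $S$ has fewer than $8p$ leaves.

Nodes of degree at least 2 in $S$ have $s_2\ge8p$. Each node of degree 3 contributes $p$ to $M$, and each node of degree 2 contributes at least $s_1/8$. If $S$ has $b$ nodes of degree 3, it has $b+2$ of degree 1. Hence
$$L\le16p(b+2)+\sum_{\text{degree }2}s_1\le32p+16M.$$
The claim follows from $L\ge64p$. □

Taking expectations in Lemma 3.6 and applying Lemma 3.5 gives $\operatorname{size}(I)=\Omega(p^2L)=\Omega(Np)$. Choosing $r$ as large as $N\le n$ allows proves the bound for cycles.

### 3.4 Lower bound for cacti

For $p<6$ the bound follows from the one for trees. Otherwise put $q=\lfloor p/3\rfloor\ge2$, and name $3q$ of the colors $(h,x)$, with $h\in\mathbb Z_3$ and $1\le x\le q$. Let $P_h$ be the set of colors with first entry $h$.

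**The instance.** Form a cycle from three consecutive *zones* $v_{h,1},\dots,v_{h,q}$, $h\in\mathbb Z_3$. The *anchor* $v_{h,1}$ has list $P_h$. For $j\ge2$, the vertex $v_{h,j}$ has list
$$\{(h,x):x\ge j\}\cup P_{h+1}.$$
The edge $f_{h,j}$ from $v_{h,j}$ to its successor has weight $q+1-j$. With one penalty per binary digit, charge $x$ when the anchor has color $(h,x)$. Finally, realize every vertex of the cycle as an item. The result is a cactus with $O(p\log p)$ vertices.

Consecutive anchors have different colors, so each zone contains a cut edge. If its anchor has color $(h,x)$, the first cut edge $f_{h,j}$ has $j\le x$. The edges of the zone and the anchor's charge thus cost at least $q+1$, with equality exactly when $f_{h,x}$ is the only cut edge of the zone.

The optimal colorings of the cycle therefore correspond to the triples $(x_0,x_1,x_2)\in\{1,\dots,q\}^3$. The arc $J_h$ between $f_{h-1,x_{h-1}}$ and $f_{h,x_h}$ has color $(h,x_h)$. Take $r=\Theta(n/(p\log p))$ disjoint copies. They display a set $\Phi$ with $3r$ independent coordinates, and we choose $\phi\in\Phi$ uniformly.

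**What a gate determines.** Let $g$ be a used gate in the circuit of Lemma 3.2. A coordinate is *fixed* by $g$ if it has the same value in all colorings using $g$. A cycle edge is *broken* at $g$ unless its ends have the same label in $\{1,2,3\}$. The ends of a broken edge are seen by different parts.

**Lemma 3.7** *If a broken edge lies inside $J_h$ for some $\phi$ using $g$, then $g$ fixes $x_h$ in that copy. Moreover, $g$ fixes a coordinate in every copy that has a broken edge.*

*Proof.* Choose a part that sees the anchor $v_{h,1}$. One end $u$ of the broken edge is seen by a different part. For any $\phi'$ using $g$, Lemma 3.3(a) gives a coloring in $\Phi$ with color $(h,x_h)$ at $u$ and color $(h,x'_h)$ at the anchor. Only one color of $P_h$ occurs in a copy, so $x_h=x'_h$.

For the second claim, let $f_{h,j}$ be broken. If some coloring using $g$ leaves it uncut, the first claim applies. Otherwise all such colorings have $x_h=j$. □

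Fix $\phi$ and a copy, and let $u_h$ be the first vertex of $J_h$. The *center* of the copy is the gate at the median of the three nodes $\nu_{\{u_h\}}$ in $T(\phi)$. By Lemma 3.3(b), no two of $u_0,u_1,u_2$ have the same label in $\{1,2,3\}$ at this gate. The path along $J_h$ from $u_h$ to $u_{h+1}$ therefore contains a broken edge.

If the center does not fix $x_h$, then by Lemma 3.7 no broken edge lies inside $J_h$. In that case $f_{h,x_h}$ is the first broken edge of zone $h$. In either case the gate determines $x_h$. Thus a given gate can be the center of a given copy for only one triple.

Suppose that $\rho$ copies have a broken edge at $g$. Only these copies can have $g$ as their center, and $g$ fixes a coordinate in each of them. The expected number of copies with center $g$ is at most
$$\rho\,q^{-3}q^{-(\rho-1)}\le q^{-3}.$$
Every copy has a center, so $\operatorname{size}(I)\ge rq^3=\Omega(np^2/\log p)$.

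### 3.5 Lower bound for graphs with bounded treewidth

We first realize items with two vertices. Translating colors to two-valued vertices and balancing the costs by unary terms is a device of [6, 8], and including a gadget for every pair of values resembles [12]. What we need in addition is a path-shaped gadget whose size does not depend on $p$.

**Lemma 3.8** *Let $H$ be a simple graph on $U$ without isolated vertices, of treewidth at most $k$, where $k\ge2$. Some instance with $O(|E(H)|\log p)$ vertices and treewidth at most $k$ displays $C^U$, with the edges of $H$ as items.*

*Proof.* For $d\in D\subseteq C$, the *collapse* of $D$ to $d$ sends all of $D$ to $d$ and fixes the other colors. We apply it to a vertex $u$ by a *relay*: a new vertex $u'$ with list $(C\setminus D)\cup\{d\}$, joined to $u$ by an edge of weight 2. The relay includes three penalties:

- weight 1 at $u'$ for $C\setminus\{d\}$;
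- weight 1 at $u$ for $C\setminus D$;
- weight 2 at $u$ for $\{d\}$.

Checking the cases $\phi(u)\notin D$, $\phi(u)=d$ and $\phi(u)\in D\setminus\{d\}$ shows that a relay costs at least 2, with equality exactly when $\phi(u')$ is the image of $\phi(u)$.

A chain of at most five relays sends any set $S$ to a prescribed color and its complement to another. Collapse each of the two sets, if nonempty, to one of its members. Then rename the resulting colors in at most three steps, using a third color if they must be exchanged.

Give the vertices of $U$ the list $C$. For each edge $uv$ of $H$, each $\ell$, and all $\sigma,\sigma'\in\Sigma$, attach two chains. The chain from $u$ sends $S_{\ell\sigma}$ to 1 and its complement to 2. The chain from $v$ sends $S_{\ell\sigma'}$ to 1 and its complement to 3. Restrict the lists of their last vertices to $\{1,2\}$ and $\{1,3\}$, respectively. Join both last vertices by unit edges to a new vertex $y$ with list $\{1,2,3\}$. Attach to $y$ a unit penalty for $\{1\}$, whose edge is the probe.

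For each of the four colorings of the two last vertices, the least cost of the three edges at $y$ is 1. When this cost is attained, $y$ has color 1 exactly when both last vertices do.

Every coloring of $U$ thus extends to one in which all relays and all vertices $y$ attain their least cost. These extensions are exactly the optimal colorings, and they cut the required probes. The graph arises from $H$ by replacing edges with parallel paths and adding leaves, so its treewidth is at most $k$. □

It remains to find a sparse graph of treewidth $k$ with a large value of $\operatorname{tab}$. Korhonen, Lokshtanov and Saurabh [15, Lemma 5.1] show that width-$k$ decompositions of a long grid with $k$ rows have linearly many bags of size at least $k$. We need a version that covers all widths and counts bags of size at least $k+1$.

**Lemma 3.9** *The grid $H$ with $k\ge2$ rows and $6k$ columns has $\operatorname{tab}(H)\ge\frac25k^2p^{k+1}$.*

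*Proof.* Fix a tree decomposition. A bag of size at least $2k$ contributes at least $3^{k-1}p^{k+1}\ge\frac25k^2p^{k+1}$. We may therefore assume that all bags are smaller. In particular, each bag misses some column.

The nodes whose bags meet column $j$ form a subtree $T_j$. Every edge of the decomposition tree has some $T_j$ entirely on one side. Call the edge *central* if this holds for both sides.

A central edge exists. Otherwise, direct each edge towards its side containing a $T_j$, and take a sink. Some $T_j$ avoids the sink, and it forces an edge to be directed away from the sink, a contradiction. The central edges form a subtree $S$. Since each row is connected and meets all columns, every bag of $S$ meets every row.

Consider the $2k^2$ horizontal edges with both ends in columns $2k,\dots,4k$. For each of them choose a bag containing it, and assign the edge to the node of $S$ nearest to that bag. Let a node of $S$ have bag $B$, with $|B|=k+s$. We claim that it receives at most $s(2s+3)$ edges.

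Call the segment between two consecutive vertices of $B$ in a row a *gap*. There are exactly $s$ gaps. An assigned edge with both ends in $B$ is itself a gap. For any other assigned edge, let $D$ be the component of $H-B$ containing one of its ends. This component lies behind a noncentral tree edge whose other side contains some $T_j$. Hence $D$ contains no full column.

Every column meeting $D$ thus contains a vertex of $B$ vertically adjacent to $D$. It follows that $D$ meets fewer than $2k$ columns, and so avoids the first and last columns. Each maximal horizontal run of $D$ is therefore the interior of a gap, and the assigned edge lies in one of these gaps.

In particular, $D$ meets at most $s$ rows, which are consecutive. These rows and the adjacent ones contain at most $(s+2)+s$ vertices of $B$. So $D$ meets at most $2s+2$ columns, and the gap has at most $2s+3$ edges. This proves the claim.

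For $s\ge1$ we have $s(2s+3)\le5\cdot3^{s-1}\le5p^{s-1}$. Each bag thus contributes at least $p^{k+1}/5$ for each edge it receives. □

The grid has treewidth at most $k$ and $O(k^2)$ edges. Apply Lemma 3.8 to $r=\Theta(n/(k^2\log p))$ disjoint copies of it. Lemmas 3.4 and 3.9 give
$$\operatorname{size}(I)\ge\tfrac25rk^2p^{k+1}=\Omega(np^{k+1}/\log p).$$
This completes the proof of Theorem 1.1.

## 4 Conclusions

Among pure dynamic programs, and in the ranges of Theorem 1.1, the algorithm of [16] for cycles can be improved by a factor of order $p$. Those for trees, cacti and fixed treewidth can be improved by a factor of order $\log p$. In all four cases no larger factor is possible. The following questions remain.

1. Determining the exact order when $k$ and $p$ grow together, where our bounds differ by a factor $O(\min\{k^2,\log p\})$.
2. Finding the dependence on treewidth for $p=2$. The problem is then a minimum cut problem, and Lemma 3.8 does not apply.
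3. Determining which of the lower bounds survive when maximum gates are allowed as well.

## References

[1] Alman J., V. Vassilevska Williams (2026), Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783.

[2] Arlazarov V.L., E.A. Dinic, M.A. Kronrod, I.A. Faradžev (1970), On economical construction of the transitive closure of a directed graph, *Soviet Math. Dokl.* 11.

[3] Atallah M.J., D.Z. Chen, D.T. Lee (1995), An optimal algorithm for shortest paths on weighted interval and circular-arc graphs, with applications, *Algorithmica* 14.

[4] Cavalar B.P., M. Kumar, B. Rossman (2022), Monotone circuit lower bounds from robust sunflowers, *Algorithmica* 84.

[5] Dahlhaus E., D.S. Johnson, C.H. Papadimitriou, P.D. Seymour, M. Yannakakis (1994), The complexity of multiterminal cuts, *SIAM J. Comput.* 23.

[6] Esmer B.C., J. Focke, D. Marx, P. Rzążewski (2024), List homomorphisms by deleting edges and vertices: tight complexity bounds for bounded-treewidth graphs, *Proc. ESA 2024*.

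[7] Frederickson G.N. (1985), Data structures for on-line updating of minimum spanning trees, with applications, *SIAM J. Comput.* 14.

[8] Greilhuber J., D. Marx, G. Osipov, M. Piecyk, P. Rzążewski, S. Živný (2026), Tight algorithms for conservative finite-valued CSPs parameterized by treewidth, arXiv:2611.16729.

[9] Jerrum M., M. Snir (1982), Some exact complexity results for straight-line computations over semirings, *J. ACM* 29.

[10] Jukna S. (2014), Lower bounds for tropical circuits and dynamic programs, arXiv:1406.3065.

[11] Kleinberg J., É. Tardos (2002), Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, *J. ACM* 49.

[12] Kluk K., J. Nederlof (2025), Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width, arXiv:2512.23121.

[13] Komarath B., A. Pandey, C.S. Rahul (2020), Graph homomorphism polynomials: algorithms and complexity, arXiv:2011.04778.

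[14] Korhonen T. (2021), Lower bounds on dynamic programming for maximum weight independent set, arXiv:2102.06901.

[15] Korhonen T., D. Lokshtanov, S. Saurabh (2026), Courcelle's theorem in truly linear FPT, arXiv:2607.11230.

[16] Nicosia G., A. Pacifici (2004), Exact algorithms for a discrete metric labeling problem, Tech. rep. RT-DIA-90-04, Università Roma Tre.
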